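\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Minimax Dynamic Regret of Online D-Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D-optimal design is a standard example of a cost that is neither Lipschitz continuous nor uniformly smooth, yet is smooth relative to the Burg entropy. The known dynamic regret bounds for relatively smooth costs do not cover it, because they require a Lipschitz Bregman divergence. In this letter, we determine its minimax dynamic regret up to absolute constants, for any number $m$ of parameters, any number $d>m$ of experiments, any horizon $T\ge d$, and any path length $C\ge1$. The rate is $\sqrt{m(d-m)TC}$ until it becomes linear in $T$, after which it grows logarithmically in $C$ and saturates. It is attained with one gradient per round, and it improves by a factor of at least $\sqrt m$ on the bound obtained through portfolio selection. For static regret, we show that no such saving is possible: for large $d$, ranks up to $d^{1-o(1)}$, and long horizons, the minimax value is asymptotically $\frac{md}{2}\ln T$. Finally, we give an example in which mirror descent with the Burg entropy has linear regret although the costs change only once.
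\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} convex optimization describes a decision maker that acts for $T$ rounds. In round $t$ it commits to a point $x_t$, then learns a convex cost $f_t$ and pays $f_t(x_t)$. In a changing environment, its performance is measured by the dynamic regret \cite{zink}
\begin{align}
\Reg=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
\end{align}
The difficulty of the comparators $u_1,\dots,u_T$ is measured by their path length, which we take in the $\ell_1$-norm:
\begin{align}
C_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|_1 .
\end{align}
The static regret is the case $C_T=0$. For Lipschitz costs, the optimal dependence on $T$ and $C_T$ is $\sqrt{T(1+C_T)}$ \cite{ader}.

Eshraghi and Liang \cite{el} replaced Lipschitz continuity by smoothness relative to a regularization function \cite{bbt,lfn}. They bounded the dynamic regret of online mirror descent by $O(1+C_T+V_T)$, where $V_T=\sum_t\sup_x|f_{t+1}(x)-f_t(x)|$ is the functional variation. Their leading example, and their first experiment, is online D-optimal design:
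\begin{align}\label{dopt}
f_t(x)=-\ln\det\big(H_t\,\mathrm{diag}(x)\,H_t^\top\big),\quad H_t\in\R^{m\times d}.
\end{align}
Here $x$ divides a budget among $d$ experiments that estimate $m$ parameters. These costs are smooth relative to the Burg entropy. However, the bound in \cite{el} needs a bounded and Lipschitz Bregman divergence, and the Burg entropy does not provide one, as noted in \cite{tcl}. We therefore ask what the dynamic regret of this example actually is.

For $m=1$, \eqref{dopt} is the cost of portfolio selection. Universal portfolios have static regret $\frac{d-1}2\ln T+O(1)$ \cite{co}, and first-order methods achieve $\tilde O(\sqrt{dT})$ \cite{sb,tcl}. The closest work on dynamic regret is that of Zhang \emph{et al.} \cite{udp}. They show that for portfolios the path-dependent term is $\sqrt{dTC_T}$ when $C_T\lesssim T/d$, with an algorithm that is optimal up to logarithmic factors. Any portfolio algorithm can be applied to \eqref{dopt} at the price of multiplying its regret by $m$ (Remark~1), which gives a term $\tilde O(m\sqrt{dTC_T})$. For general $m$, exp-concavity gives static regret $O(md\ln T)$ \cite{hak}, and the minimax static regret is the subject of the recent preprint \cite{ud}.\footnote{We have seen only the problem formulation of \cite{ud}, so our Theorem~\ref{thm:static} may overlap with the bounds there. Our main claim concerns dynamic regret and does not depend on that theorem.}

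To our knowledge, the minimax dynamic regret for $m>1$ has not been studied. First, we give a first-order algorithm with regret $O(\sqrt{m(d-m)T(1+C_T)})$. Compared with the portfolio route, this saves a factor $\sqrt{md/(d-m)}$ and all logarithms. The saving comes from relative smoothness, and the bound does not involve $V_T$. Second, we prove a matching lower bound for every rank, and we determine the rate over the whole range $C_T\ge1$. Third, we show that for ranks up to $d^{1-o(1)}$ the static term really is $m$ times that of portfolios, including the leading constant. The rank thus enters the static term linearly and the path-length term through its square root.

\section{Dynamic Regret of Online D-Optimal Design}

Decisions and comparators lie in the simplex $\Delta=\{x\in\R_+^d:\sum_ix_i=1\}$. The matrices $H_t$ are arbitrary, subject to having rank $m$, and $H_t$ is revealed after $x_t$ is chosen. Throughout,
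\begin{align*}
1\le m<d\le T,\qquad n=d-m .
\end{align*}
Let $\mathcal R(C)$ be the infimum, over all possibly randomized algorithms, of the worst expected value of $\Reg$ over all matrix sequences and all comparators of finite cost with $C_T\le C$. Our bounds are stated through the function
\begin{align}\label{psi}
\Psi(C)=mT\ln\Big(1+\sqrt{\frac{n\bar C}{mT}}\Big),\quad \bar C=\min\Big\{C,T,\frac{nT}m\Big\}.
\end{align}
It is concave and nondecreasing. It satisfies $\Psi(C)\le\sqrt{mnTC}$, with equality up to a factor $\ln2$ when $C\le T\min\{m/n,n/m\}$. Also, $\Psi(aC)\le\sqrt a\,\Psi(C)$ for $a\ge1$.

\subsection{Upper Bounds under Relative Smoothness}

Let $r(x)=-\sum_i\ln x_i$ be the Burg entropy.

\textit{Definition 1:} A differentiable function $f$ on $\R^d_{++}$ is $1$-smooth relative to $r$ if $r-f$ is convex.

The upper bounds use only the following properties of the costs.

\textit{Assumption 1.} Each $f_t$ is convex and $1$-smooth relative to $r$ on $\R_{++}^d$, and $f_t(cx)=f_t(x)-m\ln c$ for all $c>0$.

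At boundary points we set $f_t(u)=\lim_{\epsilon\downarrow0}f_t(u+\epsilon\mathbf 1)$. The costs \eqref{dopt} satisfy Assumption~1 \cite{lfn}. So do the Poisson costs $-\sum_kb_{t,k}\ln(A_tx)_k$ with $A_t,b_t\ge0$ and $\|b_t\|_1=1$, with $m=1$ \cite{bbt}.

The algorithm splits every coordinate into layers and runs a clipped gradient step in each layer. Fix a step size $\eta\in(0,\frac12]$ and let $J=\lceil\log_2(1/\eta)\rceil$. Partition $(0,1]$ into
\begin{align*}
I_j=(2^{-j},2^{1-j}]\ \ (1\le j<J),\qquad I_J=(0,2^{1-J}].
\end{align*}
Let $\lambda_j=|I_j|$, and let $\zeta_j(v)=|I_j\cap(0,v]|/\lambda_j$ be the fraction of layer $j$ that lies below $v$. Given $\hat v\in\R_+^d$, start from $z_{1,i,j}=\zeta_j(\hat v_i)$. In round $t$, play
\begin{align}\label{play}
x_t=\frac{p_t}{\|p_t\|_1},\qquad p_{t,i}=2\eta+(1-2\eta)\sum_j\lambda_jz_{t,i,j}.
\end{align}
Then set $g_t=-\nabla f_t(x_t)/\|p_t\|_1=-\nabla f_t(p_t)$ and update
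\begin{align}\label{update}
z_{t+1,i,j}=\Pi_{[0,1]}\Big(z_{t,i,j}+\eta\big(\min\{g_{t,i},2^j\}-1\big)\Big),
\end{align}
where $\Pi_{[0,1]}$ is the projection onto $[0,1]$. A round takes one gradient and $O(dJ)$ further operations.

\begin{theorem}\label{thm:main}
Under Assumption 1, for every comparator sequence and every $K\ge1$, the algorithm \eqref{play}--\eqref{update} satisfies
\begin{align*}
\Reg\le\frac{\|\hat v-mu_1/K\|_1}{2\eta}+\frac{mC_T}{K\eta}+\frac52\eta nT+mT\ln K .
\end{align*}
In particular, if $\hat v=0$, $C_T\le C$, and $\eta=\sqrt{m(1+2C)/(5nT)}\le\frac12$, then
\begin{align*}
\Reg\le\sqrt{5m(d-m)T(1+2C)} .
\end{align*}
\end{theorem}

The proof is given in App.~\ref{app:main}.

\textit{Remark 1.} Convexity and homogeneity alone give $f_t(x_t)-f_t(u)\le m\ln(\langle g,u\rangle/\langle g,x_t\rangle)$ with $g=-\nabla f_t(x_t)$, by Lemma~\ref{lem:basic}(b). This is $m$ times the regret of a portfolio with price relatives $g$. It allows a single large coordinate of $g$ to cost $m$ logarithms. Under relative smoothness it costs only one, by Lemma~\ref{lem:basic}(c). Charging large gradients to logarithms follows the analysis of Soft-Bayes \cite{sb}, and adding the iterates of several learners is used in \cite{jc}.

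The next result tunes the algorithm over the whole range of path lengths. As in \cite{ader}, it adapts to $C_T$ by aggregating several copies.

\begin{theorem}\label{thm:tune}
Let Assumption 1 hold.

(a) For each $C\ge0$, there is a step size for which the algorithm with $\hat v=0$ has $\Reg\le10\Psi(C+\frac12)$ whenever $C_T\le C$.

(b) Exponential weighting of at most $\log_2(8T)$ copies gives, for all comparator sequences simultaneously,
\begin{align*}
\Reg\le10\Psi(C_T+\tfrac12)+m\ln\log_2(8T).
\end{align*}

(c) Exponential weighting of a larger finite family gives, for all comparator sequences simultaneously,
\begin{align*}
\Reg\le15\Psi(C_T)+O\big(md\ln(1+T/d)\big).
\end{align*}
\end{theorem}

The proof is given in App.~\ref{app:tune}. The family in (c) has exponential size, so that part is not an efficient method.

\subsection{Lower Bounds and the Minimax Rate}

We now return to the costs \eqref{dopt}. The following lower bounds hold even though the algorithm sees the entire matrix $H_t$.

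\begin{theorem}\label{thm:lower}
For every $C\ge0$, we have $\mathcal R(C)\ge\Psi(C)/105$.
\end{theorem}

The proof is given in App.~\ref{app:lower}. In view of Theorem~\ref{thm:main}, one might hope that relative smoothness also reduces the factor $m$ in the static bound $O(md\ln T)$. It does not.

\begin{theorem}\label{thm:static}
For every $\epsilon\in(0,1)$ there is $d_0$ such that, if $d\ge d_0$, $T\ge550d^3$, and
\begin{align}\label{rank}
m\le d\exp\big(-4\sqrt{\ln d\,\ln\ln d}\,\big),
\end{align}
then
\begin{align*}
(1-\epsilon)\frac{md}2\ln\frac{T}{550d^3}\le\mathcal R(0)\le\frac{m(d-1)}2\ln(T+1)+m\ln2 .
\end{align*}
\end{theorem}

The proof is given in App.~\ref{app:static}. The two sides have the same leading term when $d\to\infty$ and $\ln T/\ln d\to\infty$.

\textit{Remark 2.} The lower bound hides almost $d$ numbers in the comparator. Each of them in turn rescales the whole $m\times m$ information matrix, with no interference from the numbers that are still hidden. We store them as Fourier coefficients and isolate one at a time, much as matching-vector codes do \cite{efr}. Interference is avoided by the strict convexity of a sphere, as in the constructions of Behrend \cite{beh} and of Alon, Moitra, and Sudakov \cite{ams}.

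Combining Theorems~\ref{thm:tune}--\ref{thm:static} gives the minimax rate.

\begin{corollary}
For all $1\le m<d\le T$ and all $C\ge1$,
\begin{align*}
\Psi(C)/105\le\mathcal R(C)\le13\Psi(C).
\end{align*}
If $d$ is sufficiently large, $T\ge d^4$, and \eqref{rank} holds, then for all $C\ge0$,
\begin{align*}
\mathcal R(C)=\Theta\big(md\ln T+\Psi(C)\big),
\end{align*}
with absolute constants.
\end{corollary}

\section{Comparison with Online Mirror Descent}

We show by an exact calculation that the $O(1+C_T+V_T)$ bound of \cite{el} does not extend to the Burg entropy. Let $m=1$, $d=2$, and $x=(1-y,y)$, and let $T\ge6$ be a multiple of $3$. Take $H_t=(\sqrt2,1)$ for $t\le2T/3$ and $H_t=(1,\sqrt2)$ afterwards. The cost is first $-\ln(2-y)$, whose derivative is at least $\frac12$. It is then $-\ln(1+y)$, whose derivative is at least $-1$. The minimizers have $C_T=2$, and $V_T=\ln2$.

Run mirror descent from $y_1=\frac12$ with any nonincreasing step sizes $\eta_t>0$. Its dual variable $\omega_t=\frac1{1-y_t}-\frac1{y_t}$ starts at zero and obeys $\omega_{t+1}=\omega_t-\eta_tf_t'(y_t)$. For $t>2T/3$, this gives
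\begin{align*}
\omega_t\le-\frac12\sum_{s\le2T/3}\eta_s+\sum_{s>2T/3}\eta_s\le0 .
\end{align*}
Hence $y_t\le\frac12$ throughout the last third of the horizon, and the regret against the minimizers is at least $\frac T3\ln\frac43$. On the same costs, Theorem~\ref{thm:main} guarantees regret at most $5\sqrt T$.

\section{Conclusion}

We have determined the minimax dynamic regret of online D-optimal design for every rank and every path length $C\ge1$. Relative smoothness remains the key property, although mirror descent with the Burg entropy fails to track the optimum. Relative smoothness lowers the dependence of the path-length term on the rank to $\sqrt m$, while the static term retains the full factor $m$. Our bounds do not determine the rate when $C<1$ and the conditions of Theorem~\ref{thm:static} fail. In particular, they leave open whether the static regret is of order $d^2\ln T$ when $m=d/2$.

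\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Helper Lemmas}

\begin{lemma}\label{lem:basic}
Let $f$ satisfy Assumption 1, let $p\in\R_{++}^d$ and $v\in\R_+^d$, and put $g=-\nabla f(p)$.

(a) Both $f$ and $r-f$ are nonincreasing in each coordinate. Moreover, $0\le p_ig_i\le1$ and $\sum_ip_ig_i=m$.

(b) $f(p)-f(v)\le m\ln(\langle g,v\rangle/m)$, and $e^{-f/m}$ is concave.

(c) $f(p)-f(v)\le\sum_i\int_0^{v_i}\min\{g_i,1/w\}\,dw-m$.
\end{lemma}

\textit{Proof.} (a) Let $\phi$ be $f$ or $r-f$. It is convex, and $\phi(cx)=\phi(x)-\kappa\ln c$ with $\kappa=m$ or $\kappa=n$. For $x,y\in\R^d_{++}$ and $s>0$,
\begin{align*}
\phi(x)+s\langle\nabla\phi(x),y\rangle\le\phi(x+sy)=\phi(y+x/s)-\kappa\ln s .
\end{align*}
Dividing by $s$ and letting $s\to\infty$ gives $\langle\nabla\phi(x),y\rangle\le0$. Thus $\nabla\phi\le0$, which gives $0\le g_i\le1/p_i$. Differentiating $f(cp)=f(p)-m\ln c$ at $c=1$ gives $\langle g,p\rangle=m$.

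For (b) and (c), we may assume $v\in\R^d_{++}$ and then pass to the limit.

(b) Convexity gives $f(p)-f(cv)\le c\langle g,v\rangle-m$. Take $c=m/\langle g,v\rangle$. The resulting inequality bounds $e^{-f(v)/m}$ by a linear function of $v$, with equality at $v=p$. Since $p$ is arbitrary, $e^{-f/m}$ is concave.

(c) Let $v_i'=\min\{v_i,1/g_i\}$. Since $r-f$ is nonincreasing, $f(v')-f(v)\le\sum_i\ln(v_i/v_i')$. By convexity, $f(p)-f(v')\le\langle g,v'\rangle-m$. Add these inequalities and use
\begin{align*}
g_iv_i'+\ln(v_i/v'_i)=\int_0^{v_i}\min\{g_i,1/w\}\,dw. \tag*{$\square$}
\end{align*}

\begin{lemma}\label{lem:cancel}
Let $\bar z\in[0,1]$, $p=\bar z+2\eta(1-\bar z)$, $0\le g\le1/p$, and $a_j=\min\{g,2^j\}-1$. Then
\begin{align*}
\frac\eta2\sum_j\lambda_ja_j^2-2\eta(1-\bar z)(g-1)\le\frac52\eta(1-pg).
\end{align*}
\end{lemma}

\textit{Proof.} If $g\le1$, then $a_j=g-1$ for all $j$. The left side is at most $\frac52\eta(1-g)$, which suffices because $p\le1$.

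If $g>1$, then $0\le a_j\le(1-1/g)\min\{g,2^j\}$. Since $2^j\le2/w$ for $w\in I_j$,
\begin{align*}
\sum_j\lambda_ja_j^2\le\Big(1-\frac1g\Big)^2\!\int_0^\infty\!\min\Big\{g,\frac2w\Big\}^2dw=\frac{4(g-1)^2}g .
\end{align*}
Also $\bar z\le p\le1/g$, so $(1-\bar z)(g-1)\ge(g-1)^2/g$. The left side is therefore nonpositive, while the right side is nonnegative. \hfill$\square$

\begin{lemma}\label{lem:frame}
Let $\Gamma\in\R^{m\times m}$ be symmetric, with zero trace and spectral norm less than $1$. There are $h_1,\dots,h_m\in\R^m$ with $\|h_i\|_2^2=m$ and $\frac1m\sum_ih_ih_i^\top=I-\Gamma$.
\end{lemma}

\textit{Proof.} A traceless quadratic form vanishes at some unit vector, and its restriction to the orthogonal complement is again traceless. By induction, there is an orthonormal basis with $e_i^\top\Gamma e_i=0$ for all $i$. Take $h_i=\sqrt m\,(I-\Gamma)^{1/2}e_i$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

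We first remove the simplex constraint. Let $F_t(p)=f_t(p)+\sum_ip_i$ and $v_t=mu_t/K$. By homogeneity and the inequality $c-m\ln c\ge m-m\ln m$,
\begin{align*}
F_t(p_t)&\ge f_t(x_t)-m\ln m+m,\\
F_t(v_t)&=f_t(u_t)-m\ln m+m\ln K+m/K .
\end{align*}
Together with Lemma~\ref{lem:basic}(a) and (c), this gives
\begin{align}\label{sep}
f_t(x_t)-f_t(u_t)\le m\ln K+\sum_iB_{t,i},
\end{align}
where
\begin{align*}
B_{t,i}=\int_0^{v_{t,i}}\big(\min\{g_{t,i},1/w\}-1\big)dw-p_{t,i}(g_{t,i}-1).
\end{align*}

Fix $t$ and $i$ and drop these indices. Write $\bar z=\sum_j\lambda_jz_j$, $a_j=\min\{g,2^j\}-1$, and $\zeta_j=\zeta_j(v)$. The integrand is nonpositive for $w>1$. On $I_j$ it is at most $a_j$. For $j<J$ this holds because $1/w<2^j$, and for $j=J$ it holds because $g\le1/p\le2^J$. The integral is therefore at most $\sum_j\lambda_j\zeta_ja_j$. Since $g-1\ge a_j$,
\begin{align*}
p(g-1)\ge\sum_j\lambda_jz_ja_j+2\eta(1-\bar z)(g-1).
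\end{align*}
Let $z_j^+$ be the value produced by \eqref{update}. Projection is nonexpansive, so
\begin{align*}
(\zeta_j-z_j)a_j\le\frac{(z_j-\zeta_j)^2-(z_j^+-\zeta_j)^2}{2\eta}+\frac\eta2a_j^2 .
\end{align*}
Combining these three bounds with Lemma~\ref{lem:cancel}, we obtain
\begin{align}\label{onestep}
B\le\sum_j\lambda_j\frac{(z_j-\zeta_j)^2-(z_j^+-\zeta_j)^2}{2\eta}+\frac52\eta(1-pg).
\end{align}

We now sum \eqref{onestep} over $i$ and $t$. The last term contributes $\frac52\eta nT$, because $\sum_i(1-p_{t,i}g_{t,i})=d-m$. For the first term, note that $(z-\zeta')^2-(z-\zeta)^2\le2|\zeta'-\zeta|$ for $z,\zeta,\zeta'\in[0,1]$, and that
\begin{align*}
\sum_j\lambda_j|\zeta_j(v)-\zeta_j(v')|\le|v-v'| .
\end{align*}
After telescoping, it therefore contributes at most
\begin{align*}
\frac{\|\hat v-v_1\|_1}{2\eta}+\frac1\eta\sum_{t=1}^{T-1}\|v_{t+1}-v_t\|_1 .
\end{align*}
Substituting into \eqref{sep} proves the first claim. The second is the case $K=1$. \hfill$\square$

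\subsection{Proof of Theorem~\ref{thm:tune}}\label{app:tune}

Let $\mathcal E$ be the set of powers of two in $(\frac1{8T},\frac12]$, so that $|\mathcal E|\le\log_2(8T)$. For $P\ge d/(2T)$, put $y=\sqrt{nP/(mT)}$ and $K=\max\{1,y^2\}$. We claim that there is $\eta\in\mathcal E$, depending on the comparators only through $P$, for which $\Reg\le10\Psi(P)$ whenever
\begin{align}\label{cond}
\|\hat v-mu_1/K\|_1\le2m(P-C_T)/K .
\end{align}

Suppose first that $P\ge T\min\{1,n/m\}$, and take $\eta=\frac12$. Then $x_t$ is uniform, so $-\partial_if_t(x_t)\le d$. Lemma~\ref{lem:basic}(b) gives $\Reg\le mT\ln(1+n/m)\le2\Psi(P)$.

Otherwise, $\Psi(P)=mT\ln(1+y)$. The number $\eta_0=\frac mn\min\{y,1\}$ then lies in $[\frac1{2T},1]$, so we can choose $\eta\in\mathcal E\cap(\eta_0/4,\eta_0/2]$. By Theorem~\ref{thm:main} and \eqref{cond},
\begin{align*}
\Reg&\le\frac{mP}{K\eta}+\frac52\eta nT+mT\ln K\\
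&\le\frac{21}4mT\min\{y,1\}+2mT\ln(1+y)\le10\Psi(P),
\end{align*}
where we used $\min\{y,1\}\le\ln(1+y)/\ln2$. This proves the claim.

Part (a) follows with $\hat v=0$ and $P=C+\frac12$.

For the remaining parts, run $N$ copies with iterates $x_t^e$. Play their average with weights proportional to $\exp(-\frac1m\sum_{s<t}f_s(x_s^e))$. Since $e^{-f_t/m}$ is concave, the total cost exceeds that of the best copy by at most $m\ln N$ \cite[Thm.~3.2]{cbl}. Part (b) follows by using $\hat v=0$ and all $\eta\in\mathcal E$.

For (c), use all pairs of $\eta\in\mathcal E$ and $\hat v=m\hat u$, where $T\hat u$ is a nonnegative integer vector and $\|\hat u\|_1\le1$. Then $N\le\binom{T+d}d\log_2(8T)$, so $m\ln N=O(md\ln(1+T/d))$. If $C_T\ge\frac12$, some copy with $\hat v=0$ has regret at most $10\Psi(2C_T)\le15\Psi(C_T)$. If $C_T<\frac12$, take $P=C_T+d/(2T)<1$, so that $K=1$. Rounding $u_1$ down gives a vector $\hat u$ satisfying \eqref{cond}. By subadditivity of $\Psi$, the corresponding copy has regret at most
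\begin{align*}
10\Psi(C_T)+10\sqrt{mnd/2}\le10\Psi(C_T)+8md. \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct random instances, independent of the algorithm, in which every realization has $C_T\le C$. It suffices to bound the expected regret. In round $t$ we choose a set $S_t$ of $m$ columns. We place the standard basis of $\R^m$ in these columns and zeros elsewhere, so that $f_t(x)=-\sum_{i\in S_t}\ln x_i$.

\textit{Short paths.} Let $0<C\le C_0:=T\min\{m/n,n/m\}$. Put $q=\min\{m,n\}$ and $k=\lfloor n/q\rfloor$, so that $n/2<qk\le n$. Form $q$ disjoint groups, each with one common column and $k$ rare columns. Another $m-q$ columns belong to every $S_t$. This uses $m+qk\le d$ columns. Let
\begin{align*}
L=\min\Big\{T,\Big\lceil\sqrt{2nT/(mC)}\Big\rceil\Big\}.
\end{align*}
Since $C\le C_0$ and $T\ge d$, we have $k\le L\le2\sqrt{2nT/(mC)}$. Divide the horizon into $\lfloor T/L\rfloor$ blocks of length $L$, and attach any remaining rounds to the last block.

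At the start of each block, draw an independent fair bit $b_i$ for every rare column. In each round, every group independently nominates at most one of its rare columns, each with probability $1/L$. The group contributes its nominee $i$ to $S_t$ if $b_i=1$. In all other cases it contributes its common column.

Let $v_i=\Pr(i\in S_t\mid b)$ and $u_t=v/m\in\Delta$. The comparator moves only between blocks, each time by at most $2qk/(mL)$. Hence $C_T=0$ if $L=T$, and otherwise $C_T\le2nT/(mL^2)\le C$.

Given $b$ and $x_t$, the expected regret in round $t$ is
\begin{align*}
\sum_iv_i\ln\frac{v_i}{mx_{t,i}}\ge\sum_i\big(\sqrt{v_i}-\sqrt{mx_{t,i}}\big)^2 ,
\end{align*}
because relative entropy dominates squared Hellinger distance. Consider a rare column $i$ after $\tau<L$ rounds of a block. With probability at least $1-\tau/L$, it has not been nominated in that block. Conditionally on this event, $b_i$ is fair and independent of $x_t$. Since $\sqrt{v_i}=b_i/\sqrt L$, the conditional expectation of its term is at least $1/(4L)$. Summing over $\tau$ gives at least $\frac18$ per rare column and block. Therefore
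\begin{align}\label{short}
\mathcal R(C)\ge\frac{qk}8\Big\lfloor\frac TL\Big\rfloor\ge\frac{nT}{32L}\ge\frac{\sqrt{mnTC}}{100}\ge\frac{\Psi(C)}{100}.
\end{align}

\textit{Long paths.} The function $\mathcal R$ is nonnegative and nondecreasing, and $\Psi$ is constant beyond $T\min\{1,n/m\}$. It only remains to treat $m<n$ and $C_0<C\le T$. In this case $y=\sqrt{nC/(mT)}>1$, and \eqref{short} at $C_0$ gives $\mathcal R(C)\ge mT/100$.

Now let the sets $S_t$ be independent and uniform among the $m$-subsets. With $c=C/(2T)$, take
\begin{align*}
u_t=(1-c)\mathbf 1/d+c\,\mathbf 1_{S_t}/m .
\end{align*}
Then $C_T\le C$, $\E f_t(x_t)\ge m\ln d$, and $f_t(u_t)\le m\ln(m/c)$. Thus $\mathcal R(C)\ge mT\ln(y^2/2)$. Combining the two lower bounds,
\begin{align*}
\Psi(C)\le mT\Big(\frac12\ln\frac{y^2}2+\frac32\ln2\Big)\le105\,\mathcal R(C). \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}

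The Dirichlet$(\frac12,\dots,\frac12)$ universal portfolio plays interior points and has static regret at most $\frac{d-1}2\ln(T+1)+\ln2$ on every sequence of price relatives \cite{co}. The upper bound follows from this and Remark~1. We prove the lower bound in four steps. All asymptotic notation refers to $d\to\infty$ and is uniform over \eqref{rank}.

\textit{Step 1: Frequencies.} Let $\nu=\lceil\sqrt{\ln d/\ln\ln d}\,\rceil$, and let $Q=2q+1$ be the largest odd integer with $N:=Q^\nu\le d-m$. Put $s=\lfloor Q/\nu^2\rfloor$. Both $\ln Q$ and $2\nu\ln\nu$ are $(1+o(1))\sqrt{\ln d\ln\ln d}$. In particular, $\nu^2/Q\to0$ and $N=(1-o(1))d$.

We use functions of $y\in\mathbb Z_Q^\nu$ and write $\E_y$ for the uniform average. The characters $e^{2\pi\mathrm i\langle\xi,y\rangle/Q}$, with frequencies $\xi\in\{-q,\dots,q\}^\nu$, are orthonormal. Define
\begin{align*}
\mathcal B=\{\xi\in\mathbb Z^\nu:2s<\|\xi\|_\infty\le q-2s\}.
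\end{align*}
Its size is $k=(Q-4s)^\nu-(4s+1)^\nu=(1-o(1))d$. For each pair $\pm\xi$ in $\mathcal B$, take the functions $\cos(2\pi\langle\xi,y\rangle/Q)$ and $\sin(2\pi\langle\xi,y\rangle/Q)$. List these $k$ functions as $\phi_1,\dots,\phi_k$ so that their frequencies $\xi_1,\dots,\xi_k$ have nonincreasing Euclidean norm. Then $|\phi_j|\le1$, $\E_y\phi_j=0$, and $\E_y\phi_j\phi_l=\frac12\delta_{jl}$.

Fix $j$. On $\{0,\dots,s\}^\nu$, the map $a\mapsto\langle a,\xi_j\rangle$ takes at most $\nu sq+1\le Q^2$ values. Take a largest level set and subtract one of its elements from all of them. This shows that the set
\begin{align*}
\{a\in\mathbb Z^\nu:\|a\|_\infty\le s,\ \langle a,\xi_j\rangle=0\}
\end{align*}
has at least $(s+1)^\nu/Q^2\ge N/(\nu^{2\nu}Q^2)$ elements. By \eqref{rank}, this is at least $m$ for large $d$. The set is symmetric and contains $0$, so it has a symmetric subset $A_j$ of size $m$.

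Define $\psi_j(y)\in\R^m$ as follows. Each nonzero pair $\pm a$ in $A_j$ contributes the entries $\sqrt2\cos(2\pi\langle a,y\rangle/Q)$ and $\sqrt2\sin(2\pi\langle a,y\rangle/Q)$. If $0\in A_j$, it contributes the entry $1$. Then
\begin{align*}
\|\psi_j(y)\|_2^2=m,\qquad\E_y\psi_j\psi_j^\top=I .
\end{align*}
Let $W_j=\psi_j\psi_j^\top-I$. Every frequency $b$ occurring in an entry of $W_j$ satisfies $b\ne0$, $\|b\|_\infty\le2s$, and $\langle b,\xi_j\rangle=0$. Such a $b$ is not in $\mathcal B$. Moreover, $\pm\xi_j+b$ lies in $\{-q,\dots,q\}^\nu$ and has squared Euclidean norm $\|\xi_j\|_2^2+\|b\|_2^2>\|\xi_j\|_2^2$. Orthogonality of characters now gives
\begin{align}\label{orth}
\E_y\phi_lW_j=0\ \ (\text{all }l),\qquad\E_y\phi_l\phi_jW_j=0\ \ (l\ge j).
\end{align}

\textit{Step 2: Comparator.} Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[-\frac1{4k},\frac1{4k}]$. Put $\rho=1+2\sum_l\theta_l\phi_l$, so that $\rho\ge\frac12$ and $\E_y\rho=1$. Index $N$ of the columns by $y$, and call $m$ further columns auxiliary. All other columns are always zero. The fixed comparator $u$ gives mass $\rho(y)/(2N)$ to column $y$ and mass $1/(2m)$ to each auxiliary column.

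By \eqref{orth}, the matrix $\Gamma_j=\E_y\rho\,\phi_jW_j$ equals
\begin{align*}
\Gamma_j=2\sum_{l<j}\theta_l\,\E_y\phi_l\phi_j\psi_j\psi_j^\top .
\end{align*}
It is symmetric and traceless, and it depends only on $\theta_1,\dots,\theta_{j-1}$. Each average in the sum lies between $-I$ and $I$, so the spectral norm of $\Gamma_j$ is at most $\frac12$.

\textit{Step 3: Matrices.} Divide the horizon into $k$ consecutive phases, each of length at least $\lfloor T/k\rfloor$. In each round of phase $j$, draw a fresh sign $\sigma\in\{-1,1\}$ with mean $\vartheta_j=\theta_j/2$. Let column $y$ of $H_t$ be $\sqrt{1+\sigma\phi_j(y)}\,\psi_j(y)$. Let the auxiliary columns be the vectors of Lemma~\ref{lem:frame} for $\sigma\Gamma_j$, chosen by a fixed measurable rule. They ensure that $H_t$ has rank $m$.

Write $M(x)=H_t\,\mathrm{diag}(x)H_t^\top$. By \eqref{orth}, $\E_y\rho W_j=0$, and so
\begin{align*}
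M(u)&=\tfrac12\E_y\big[\rho\,(1+\sigma\phi_j)(I+W_j)\big]+\tfrac12(I-\sigma\Gamma_j)\\
&=\tfrac12\big((1+\sigma\theta_j)I+\sigma\Gamma_j\big)+\tfrac12(I-\sigma\Gamma_j)\\
&=(1+\sigma\vartheta_j)I .
\end{align*}
For the decision $x_t$, put $\hat\vartheta_t=\sum_yx_{t,y}\phi_j(y)\in[-1,1]$. The column norms give $\mathrm{tr}\,M(x_t)\le m(1+\sigma\hat\vartheta_t)$. The inequality of arithmetic and geometric means then yields
\begin{align}\label{binary}
f_t(x_t)-f_t(u)\ge m\ln\frac{1+\sigma\vartheta_j}{1+\sigma\hat\vartheta_t}.
\end{align}

\textit{Step 4: Information.} Consider phase $j$, of length $\tau$, with signs $\sigma_{1:\tau}$. Condition on $\theta_1,\dots,\theta_{j-1}$, on all earlier signs, and on the randomness of the algorithm. Then $\vartheta_j$ is still uniform on an interval of length $1/(4k)$, and $\hat\vartheta_t$ is a function of the preceding signs of this phase.

The probabilities $(1\pm\hat\vartheta_t)/2$ therefore define a law for $\sigma_{1:\tau}$ that does not depend on $\vartheta_j$. The expected sum of the logarithms in \eqref{binary} is the average relative entropy of the true law with respect to this one. It is thus at least the mutual information $I(\vartheta_j;\sigma_{1:\tau})$.

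The sample mean of the signs estimates $\vartheta_j$ with mean squared error at most $1/\tau$. Since the Gaussian distribution maximizes differential entropy for a given second moment,
\begin{align*}
I(\vartheta_j;\sigma_{1:\tau})\ge\ln\frac1{4k}-\frac12\ln\frac{2\pi e}\tau\ge\frac12\ln\frac T{550d^3},
\end{align*}
where we used $\tau\ge T/(2k)$ and $k\le d$. Summing over the phases gives $\mathcal R(0)\ge\frac{mk}2\ln\frac T{550d^3}$. Finally, $k\ge(1-\epsilon)d$ for large $d$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{ader} L. Zhang, S. Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{el} N. Eshraghi and B. Liang, ``Dynamic regret of online mirror descent for relatively smooth convex cost functions,'' arXiv:2202.12843, 2022.
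\bibitem{bbt} H. H. Bauschke, J. Bolte, and M. Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{lfn} H. Lu, R. M. Freund, and Y. Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol. 28, 2018.
\bibitem{tcl} C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, ``Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states,'' in \emph{Proc. ALT}, 2023.
\bibitem{co} T. M. Cover and E. Ordentlich, ``Universal portfolios with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{sb} L. Orseau, T. Lattimore, and S. Legg, ``Soft-Bayes: Prod for mixtures of experts with log-loss,'' in \emph{Proc. ALT}, 2017.
\bibitem{udp} Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson, ``Universal dynamic portfolios,'' arXiv:2609.34643, 2026.
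\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol. 69, 2007.
\bibitem{ud} ``Universal designs: Optimal algorithms for online D-optimal design of experiments,'' arXiv:2612.44108.
\bibitem{jc} A. Jacobsen and A. Cutkosky, ``Parameter-free mirror descent,'' in \emph{Proc. COLT}, 2022.
\bibitem{efr} K. Efremenko, ``3-query locally decodable codes of subexponential length,'' in \emph{Proc. STOC}, 2009.
\bibitem{beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 32, 1946.
\bibitem{ams} N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. STOC}, 2012.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
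\end{thebibliography}

\end{document}
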